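# A Short Error Analysis of the Fourier Accountant Using Point Masses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier accountant evaluates $(\varepsilon,\delta)$-differential privacy guarantees by multiplying discrete Fourier transforms of privacy loss distributions. Koskela and Honkela (2021) bounded its error for heterogeneous compositions in terms of moment generating functions. In this paper, we prove their bound in a few lines. The error and the bound are both linear in each input distribution, so only point masses need to be checked. The argument removes a factor from the bound, drops the assumption on the supports and gives an optimal constant for each sign of the error. The same reduction corrects their bound for the discretisation error and recovers their complexity bound.

## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) is often applied to algorithms built from many mechanisms, whose privacy losses must then be accounted for together. The privacy loss distribution (PLD) formalism (Meiser and Mohammadi, 2018; Sommer et al., 2019) gives an exact formula for the resulting guarantee. The Fourier accountant (Koskela et al., 2020, 2021) approximates this formula using the Fast Fourier Transform (FFT) on a window $[-L,L)$. Koskela and Honkela (2021), henceforth KH, extended the method to heterogeneous compositions. Their main error bound (KH, Thm. 7) says that the output $\widetilde\delta(\varepsilon)$ and the exact value $\delta(\varepsilon)$ satisfy

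$$
|\delta(\varepsilon)-\widetilde\delta(\varepsilon)|\le\big(e^{\alpha^+(\lambda)}+e^{\alpha^-(\lambda)}\big)\frac{e^{-\lambda L}}{1-e^{-2\lambda L}}\qquad\text{for all }\lambda>0, \tag{1.1}
$$

where $\alpha^\pm$ are the logarithmic moment generating functions of the total loss and its negative.

The proof by KH identifies the FFT with truncated convolutions of periodised distributions and splits the error into parts. It then expands $k$-fold nested sums, applies the Chernoff bound in every period and sums a geometric series.

The shortest earlier route we know uses the coupling method of Gopi et al. (2021), also employed by Ghazi et al. (2022). Gopi et al. state a different guarantee, but their tools give (1.1) as follows. One conditions the losses to be finite and uses the convolution theorem to identify the FFT output with the law of their sum modulo $2L$. One then couples this with the true sum, converts the coupling into a bound on $\delta$ by their Lemma 5.2, and applies the Chernoff bound to both tails.

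In this work we reduce to point masses before doing anything else. What remains is to transform a basis vector and to compare two numbers in $[0,1]$. No convolution theorem, conditioning, coupling or tail bound is invoked, and the error is not split into parts.

The ingredients are classical. The wrap-around of the discrete Fourier transform is well understood (see, e.g., Grübel and Hermesmeier, 1999), and it also drives the coupling proof. Testing a linear inequality on point masses is a standard device. Pointwise comparison with an exponential underlies both the Chernoff bound and the conversion from Rényi DP by Canonne et al. (2020). Our simplification is to pass from points to distributions only once, for the whole inequality.

**Our Contribution.** We obtain the following results:

- We give a short, self-contained proof of a sharper form of (1.1). This is Theorem 4, and its entire proof is in Appendix B.1.
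- We show that the discretisation bound of KH (Thm. 8) is false as stated, and prove a corrected version by the same reduction.
- We recover the complexity bound of KH (Lemma 10) without the condition $k\ge\log(1/\eta)$ used in their proof.

## 2 Differential Privacy

Fix any symmetric neighbouring relation $\sim$ on data sets.

**Definition 1.** Let $\varepsilon>0$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if

$$
\mathbb P(\mathcal M(X)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(Y)\in E)+\delta
$$

for all $X\sim Y$ and all events $E$. For a fixed ordered pair $(X,Y)$, we write $\delta_{X/Y}(\varepsilon)$ for the least $\delta$ that works for every $E$.

The tight guarantee for the pair is $\max\{\delta_{X/Y}(\varepsilon),\delta_{Y/X}(\varepsilon)\}$. The two terms are computed separately, and the error in their maximum is at most the larger of their errors. We therefore study $\delta(\varepsilon):=\delta_{X/Y}(\varepsilon)$.

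## 3 Privacy Loss Distribution

This section fixes the notation for the PLD and recalls how it determines $\delta(\varepsilon)$.

### 3.1 Discrete-Valued Mechanisms

Let $\mathcal M=(\mathcal M_1,\dots,\mathcal M_k)$ be a non-adaptive composition of independent discrete-valued mechanisms. Write $f_{X,i}$ and $f_{Y,i}$ for the probability mass functions of $\mathcal M_i(X)$ and $\mathcal M_i(Y)$.

**Definition 2.** The PLD of $\mathcal M_i$ gives each $s\in\mathbb R$ the weight

$$
\omega_i(s)=\sum_{t\,:\,f_{X,i}(t)=e^sf_{Y,i}(t)}f_{X,i}(t).
$$

These weights sum to at most one. The missing mass belongs to outputs that are impossible under $Y$, whose loss is $+\infty$. The composition thus has infinite loss with probability

$$
\delta(\infty)=1-\prod_{i=1}^k\sum_s\omega_i(s).
$$

We assume that no $\omega_i$ vanishes identically. Otherwise $\delta(\varepsilon)$ and the output of the algorithm below both equal $1$.

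### 3.2 Tight $(\varepsilon,\delta)$-Bounds for Compositions

Define

$$
h(s)=\max\{1-e^{\varepsilon-s},0\}.
$$

This function is nondecreasing and takes values in $[0,1]$. The next formula is known (Sommer et al., 2019, Thm. 1; KH, Thm. 4), and its proof is recalled in Appendix A.

**Theorem 3.** *For the composition $\mathcal M$,*

$$
\delta(\varepsilon)=\delta(\infty)+\sum_{s_1,\dots,s_k}\omega_1(s_1)\cdots\omega_k(s_k)\,h(s_1+\dots+s_k). \tag{3.1}
$$

## 4 Fourier Accountant for Heterogeneous Compositions

We now state the algorithm of KH. As in their analysis, arithmetic is taken to be exact.

### 4.1 Fast Fourier Transform

Let $n$ be even, and index vectors by $0,\dots,n-1$. The discrete Fourier transform is the invertible linear map

$$
(\mathcal Fv)_\ell=\sum_{j=0}^{n-1}v_j\,e^{-2\pi\mathrm i\,j\ell/n}.
$$

The FFT evaluates $\mathcal F$ and $\mathcal F^{-1}$ in $O(n\log n)$ operations (Cooley and Tukey, 1965). We write $\odot$ for the element-wise product and $D$ for the matrix that swaps the two halves of a vector. Thus $D$ shifts indices by $n/2$ modulo $n$, and $D^2=I$.

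### 4.2 Grid Approximation

Let $L>0$, $\Delta x=2L/n$ and $x_j=-L+j\Delta x$. The grid is

$$
X_n=\{x_0,\dots,x_{n-1}\}=\Delta x\,\mathbb Z\cap[-L,L).
$$

For $s\in\Delta x\,\mathbb Z$, let $[s]$ be the point of $X_n$ congruent to $s$ modulo $2L$. Let $\boldsymbol u(s)$ be the standard basis vector whose index $j$ satisfies $x_j=[s]$.

> **Algorithm 1** (Fourier accountant)
>
> Input: $\omega_1,\dots,\omega_k$ supported on $\Delta x\,\mathbb Z$.
>
> 1. Form the vectors $\boldsymbol a^i=\sum_s\omega_i(s)\,\boldsymbol u(s)$.
> 2. Compute $\boldsymbol b=D\mathcal F^{-1}\big(\mathcal FD\boldsymbol a^1\odot\dots\odot\mathcal FD\boldsymbol a^k\big)$.
> 3. Return $\widetilde\delta(\varepsilon)=\delta(\infty)+\sum_jh(x_j)\,b_j$.

A repeated factor in step 2 is transformed once and raised to a power. KH assume that each $\omega_i$ is supported on $X_n$. In that case $\boldsymbol a^i$ simply lists the weights of $\omega_i$, and the above is exactly their Algorithm 1.

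A general PLD is first rounded to the right: the weight at $s$ is moved to $s^{\mathrm R}=\Delta x\lceil s/\Delta x\rceil$. For the rounded PLDs, we denote the value of (3.1) by $\delta^{\mathrm R}(\varepsilon)$ and the output of Algorithm 1 by $\widetilde\delta^{\mathrm R}(\varepsilon)$.

## 5 Error Analysis

We bound first the error of Algorithm 1 and then the error of rounding. The proofs are in Appendix B. For $\lambda>0$, define $\alpha^\pm(\lambda)\in(-\infty,\infty]$ by

$$
e^{\alpha^\pm(\lambda)}=\prod_{i=1}^k\sum_s\omega_i(s)\,e^{\pm\lambda s}. \tag{5.1}
$$

### 5.1 Truncation and Periodisation Error

Our main result bounds each sign of the error by a single moment generating function.

**Theorem 4.** *Let $\omega_1,\dots,\omega_k$ be supported on $\Delta x\,\mathbb Z$. For all $\varepsilon>0$ and $\lambda>0$,*

$$
-e^{\alpha^-(\lambda)-\lambda L}\;\le\;\delta(\varepsilon)-\widetilde\delta(\varepsilon)\;\le\;e^{\alpha^+(\lambda)-\lambda L}. \tag{5.2}
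$$

This implies (1.1), since $0<1-e^{-2\lambda L}<1$.

**Remark 5.** The proof uses only that the weights are nonnegative and summable. It therefore also covers the discrete majorants that KH use for continuous mechanisms, whose total mass can exceed one.

### 5.2 Bound for the Discretisation Error

Let $S$ denote the total privacy loss, including the value $+\infty$, so that

$$
\mathbb P(S>y)=\delta(\infty)+\sum_{s_1+\dots+s_k>y}\omega_1(s_1)\cdots\omega_k(s_k).
$$

**Theorem 6.** *Let $\tau=k\Delta x$. For all PLDs $\omega_1,\dots,\omega_k$ and all $\varepsilon,\lambda>0$,*

$$
0\le\delta^{\mathrm R}(\varepsilon)-\delta(\varepsilon)\le\tau\big(\mathbb P(S>\varepsilon-\tau)-\delta(\varepsilon)\big)\le\tau\,e^{\alpha^+(\lambda)-\lambda(\varepsilon-\tau)}. \tag{5.3}
$$

**Remark 7.** KH (Thm. 8) state the middle inequality with $\mathbb P(S\ge\varepsilon)$. Their proof omits the losses that lie below $\varepsilon$ and are rounded past it, and Section 6.2 gives a counterexample. By (5.3), the bound $k\Delta x\,(1-\delta(\varepsilon))$ in their Remark 9 remains valid. The exponential bound in that remark holds after multiplication by $e^{\lambda k\Delta x}$.

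Rounding increases $\alpha^+(\lambda)$ by at most $\lambda\tau$. Theorems 4 and 6 therefore give the rigorous privacy guarantee

$$
\delta(\varepsilon)\le\widetilde\delta^{\mathrm R}(\varepsilon)+e^{\alpha^+(\lambda)-\lambda(L-\tau)},
$$

where $\alpha^+$ refers to the unrounded PLDs. No estimate of $\alpha^-$ is needed for it.

### 5.3 Upper Bound for the Computational Complexity

Following KH, let $D_\infty(f\|g)=\sup_{g(t)\ne0}\log\frac{f(t)}{g(t)}$ and

$$
C_k=\frac1k\max\Big\{\sum_iD_\infty(f_{X,i}\|f_{Y,i}),\ \sum_iD_\infty(f_{Y,i}\|f_{X,i})\Big\}.
$$

As in their work, the operation count excludes reading the PLDs into the vectors $\boldsymbol a^i$.

**Lemma 8.** *Let $k\ge2$, $\eta>0$ and $C_k<\infty$, and suppose there are $m$ distinct PLDs among $\omega_1,\dots,\omega_k$. If $kC_k\le\eta$, then $\delta(\infty)$ already approximates $\delta(\varepsilon)$ with error less than $\eta$. Otherwise, rounding and Algorithm 1 reach this accuracy in*

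$$
O\Big(\frac{mk^2C_k}{\eta}\log\frac{k^2C_k}{\eta}\Big)
$$

*operations.*

Other discretisations give a better dependence on $k$ (Gopi et al., 2021; Ghazi et al., 2022). We do not improve on those results.

## 6 Examples

### 6.1 Optimality of the Constants in Theorem 4

For $c>0$, the pair $f_X=(1,0)$, $f_Y=(e^{-c},1-e^{-c})$ has as its PLD a unit mass at $c$. The PLD of the reversed pair is a mass $e^{-c}$ at $-c$. Take $k=2$ and $n\ge4$.

- With atoms at $\Delta x$ and $L-\Delta x$, the total loss $L$ wraps to $-L$. Then $\delta-\widetilde\delta=h(L)$, and Theorem 4 bounds this by $1$.
- With atoms at $-\Delta x$ and $-L$, the total loss has weight $w=e^{-L-\Delta x}$ and wraps to $L-\Delta x$. Then $\widetilde\delta-\delta=w\,h(L-\Delta x)$, and Theorem 4 bounds this by $w\,e^{\lambda\Delta x}$.

Fix $\varepsilon$ and $\lambda$, and let $L\to\infty$ and $\Delta x\to0$. In both cases the ratio of the error to the bound tends to one. Hence neither side of (5.2) can be multiplied by a constant smaller than one.

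### 6.2 Randomised Response

Consider $k$ copies of randomised response, whose PLD has weight $p$ at $c=\log\frac p{1-p}>0$ and weight $1-p$ at $-c$. Let $n\ge4$ and $0\le\theta<1$. Choose $\varepsilon\in(\theta\tau,\tau)$, and then choose $c$ so small that $kc<\varepsilon-\theta\tau$. Since $S\le kc$,

$$
\delta(\varepsilon)=0\quad\text{and}\quad\mathbb P(S\ge\varepsilon-\theta\tau)=0.
$$

However, $c$ is rounded to $\Delta x$, so $\delta^{\mathrm R}(\varepsilon)\ge p^kh(\tau)>0$.

The case $\theta=0$ contradicts Theorem 8 of KH. A concrete instance is $k=1$, $L=2$, $n=4$, $c=1/4$ and $\varepsilon=1/2$. The general case shows that the threshold $\varepsilon-\tau$ in (5.3) cannot be replaced by $\varepsilon-\theta\tau$ for any $\theta<1$.

## 7 Conclusions

We have derived the main error bound for the Fourier accountant from its action on point masses. This shortens the proof and gives optimal constants with no restriction of the supports to the window. The same reduction repairs the discretisation bound and gives the complexity bound. Floating-point errors are outside this analysis and must be controlled separately.

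## Appendix A: Theorem 3 of the Main Text

*Proof.* Let $f_X$ and $f_Y$ be the product mass functions of $\mathcal M(X)$ and $\mathcal M(Y)$. The worst event in Definition 1 is $\{f_X>e^\varepsilon f_Y\}$, so

$$
\delta(\varepsilon)=\sum_t\max\{f_X(t)-e^\varepsilon f_Y(t),0\}.
$$

The outputs with $f_Y(t)=0$ contribute $\delta(\infty)$. Any other output with $f_X(t)>0$ contributes $f_X(t)\,h(s_1+\dots+s_k)$, where $s_i=\log\big(f_{X,i}(t_i)/f_{Y,i}(t_i)\big)$. Grouping these outputs by $(s_1,\dots,s_k)$ gives (3.1). $\square$

## Appendix B: Proofs for the Results of Section 5

### B.1 Theorem 4 of the Main Text

**Theorem 4 (restated).** *If $\omega_1,\dots,\omega_k$ are supported on $\Delta x\,\mathbb Z$, then for all $\varepsilon,\lambda>0$,*

$$
-e^{\alpha^-(\lambda)-\lambda L}\le\delta(\varepsilon)-\widetilde\delta(\varepsilon)\le e^{\alpha^+(\lambda)-\lambda L}.
$$

*Proof.* The term $\delta(\infty)$ cancels. By (3.1), Algorithm 1 and (5.1), all three expressions are then linear in each $\omega_i$ separately. As the weights are nonnegative, it suffices to treat the case where each $\omega_i$ is a unit mass at a point $s_i$. (Infinite supports are allowed here: the middle expansion converges absolutely, and the outer ones have terms of one sign.) Put $s=s_1+\dots+s_k$.

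For $x\in\Delta x\,\mathbb Z$, the vector $D\boldsymbol u(x)$ has its $1$ at index $x/\Delta x$ modulo $n$, so $(\mathcal FD\boldsymbol u(x))_\ell=e^{-\mathrm i\pi\ell x/L}$. Exponents add, so the product in step 2 is $\mathcal FD\boldsymbol u(s)$, and $\boldsymbol b=\boldsymbol u(s)$. The claim now reads

$$
-e^{-\lambda(s+L)}\le h(s)-h([s])\le e^{\lambda(s-L)}.
$$

The middle term lies in $[-1,1]$. Since $h$ is nondecreasing, it can be positive only if $s>[s]$. Then $s\ge L$, and the right side is at least $1$. It can be negative only if $s<[s]$. Then $s<-L$, and the left side is less than $-1$. $\square$

### B.2 Theorem 6 of the Main Text

*Proof.* The term $\delta(\infty)$ cancels in both differences in (5.3), and rounding is linear in the weights. As above, we may therefore take unit masses at $s_1,\dots,s_k$. Put $s=\sum_is_i$ and $r=\sum_is_i^{\mathrm R}$, so that $s\le r\le s+\tau$. The claim reads

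$$
0\le h(r)-h(s)\le\tau\big(\mathbf 1\{s>\varepsilon-\tau\}-h(s)\big)\le\tau\,e^{\lambda(s-\varepsilon+\tau)}.
$$

If $s\le\varepsilon-\tau$, both middle terms vanish. Suppose $s>\varepsilon-\tau$. The first inequality holds by monotonicity, and the last because the exponential exceeds $1$. The second is a rearrangement of

$$
1-h(r)=\min\{1,e^{\varepsilon-r}\}\ge e^{-\tau}\min\{1,e^{\varepsilon-s}\}\ge(1-\tau)\big(1-h(s)\big).\qquad\square
$$

### B.3 Lemma 8 of the Main Text

*Proof.* Put $B=kC_k$. Every atom $s_i$ of $\omega_i$ satisfies

$$
-D_\infty(f_{Y,i}\|f_{X,i})\le s_i\le D_\infty(f_{X,i}\|f_{Y,i}),
$$

so every finite total loss lies in $[-B,B]$. If $B\le\eta$, then (3.1) gives $0\le\delta(\varepsilon)-\delta(\infty)\le h(\eta)<\eta$.

Suppose $B>\eta$. Set $\Delta x=\eta/(2k)$, let $n$ be the least power of two with $n\ge8kB/\eta$, and set $L=n\Delta x/2\ge2B$. Every finite rounded total $r$ lies in $[-B,B+\eta/2]\subset[-L,L)$, so $[r]=r$. By the computation in B.1, the error of Algorithm 1 is a weighted sum of the differences $h(r)-h([r])$, which all vanish. Hence $\widetilde\delta^{\mathrm R}(\varepsilon)=\delta^{\mathrm R}(\varepsilon)$, and by Theorem 6 this is within $\tau=\eta/2$ of $\delta(\varepsilon)$.

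The $m+1$ transforms cost $O(mn\log n)$ operations. The element-wise powers and products cost $O(mn\log k)$ by repeated squaring. Since $k<n<16k^2C_k/\eta$ and $k^2C_k/\eta>k\ge2$, the stated bound follows. $\square$
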